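\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,array,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Truth and Envy with Unequal Capacities: The Exact Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a capacitated allocation game each agent has additive values for items, but can use only a limited number of them. We ask which capacities admit a mechanism that is truthful, envy free and welfare maximizing, if the mechanism may pay the agents.

In 2010, Cohen, Feldman, Fiat, Kaplan and Olonetsky gave such mechanisms for equal capacities and for two agents with public capacities. Feldman and Lai then showed that they do not exist in general. We find the exact boundary. For $n\ge3$ agents with positive capacities, a mechanism exists for every number of items if and only if at most one capacity is finite, or $n-1$ agents share a finite capacity $c$ and the remaining capacity lies between $c$ and $\frac{n}{n-1}c$. For all other capacities, and enough items, even randomized truthful and envy free mechanisms stay bounded away from the optimal welfare, by a margin that depends on the capacities.

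For two agents we give a mechanism for all gross substitutes valuations. This covers private capacities with any number of items.
\end{abstract}

\section{Introduction}

A {\em capacitated allocation game} has $m$ items and $n$ agents. Agent $i$ has a nonnegative weight for each item and a capacity $c_i\in\{1,2,\ldots\}\cup\{\infty\}$. Her value for a bundle is the total weight of its best $c_i$ items, and her utility is her value less her payment. We want a mechanism that maximizes the sum of the values, in which no agent gains by lying and no agent prefers the bundle and payment of another to her own.

With a single item, the second price auction does all of this. Leonard \cite{Leonard} showed that its generalization, VCG with Clarke pivot payments, does so when all capacities are $1$. Cohen, Feldman, Fiat, Kaplan and Olonetsky \cite{CFFKO} extended this to any common capacity. They proved that unequal capacities force {\em positive transfers}, that is, payments to the agents. With such transfers they handled two agents with public capacities, and two agents with private capacities and two items. They asked what happens with more agents or more items.

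The closest later work is that of Feldman and Lai \cite{FL}. They showed that no mechanism handles heterogeneous capacities in general, even with positive transfers. They also gave mechanisms for two items and for binary weights. For other valuations, P\'apai \cite{Papai} proved impossibility on the unrestricted domain and possibility on the superadditive one, and Goko et al.\ \cite{Goko} gave a mechanism with small subsidies for matroid rank valuations.

An impossibility for heterogeneous capacities as a class does not say which capacities are at fault. One might guess that three agents with unequal finite capacities are always too many. This is false: the capacities $(2,2,3)$ admit a mechanism for any number of items, although $(2,3,3)$, $(2,2,4)$ and $(2,2,2,3)$ do not.

Call the capacities $c_1\le\cdots\le c_n$, where $n\ge2$, {\em admissible} if one of the following holds:
\begin{enumerate}
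\item[(a)] $c_1=\cdots=c_{n-1}=c<\infty$ and $c_n\le\frac{n}{n-1}\,c$;
\item[(b)] $n=2$;
\item[(c)] at most one capacity is finite.
\end{enumerate}

\begin{theorem}\label{thm:main}
Suppose that capacities are public and positive transfers are allowed. A truthful, envy free and welfare maximizing mechanism exists for every number of items if and only if the capacities are admissible.
\end{theorem}

In more detail, our results are these.
\begin{enumerate}
\item In case (a) we give an individually rational mechanism. It computes the Clarke pivot term with inflated capacities and then scales it down. (See Section \ref{sec:inflated}.)
\item For capacities that are not admissible, and enough items, there is an $\eta>0$, depending on the capacities, such that no truthful and envy free mechanism guarantees a $1-\eta$ fraction of the optimal welfare. This holds for randomized mechanisms too. (See Section \ref{sec:lower}.)
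\item Suppose that $n\ge3$, weights lie in $[0,1]$, and the largest capacity is finite and shared by two agents. With enough items, Clarke pivot payments minimize the worst case envy among truthful welfare maximizing mechanisms, up to a factor of $48$. (See Section \ref{sec:lower}.)
\item One individually rational mechanism covers cases (b) and (c). For two agents it works for all gross substitutes valuations. (See Section \ref{sec:two}.)
\item If each capacity is private and comes from a known set, a mechanism exists for every number of items exactly when every possible capacity vector is admissible. (See Section \ref{sec:private}.)
\end{enumerate}
When the number of items is unrestricted, this answers both parts of the first open problem of \cite{CFFKO}, for every choice of positive capacities.

\section{Preliminaries}\label{sec:prelim}

Let $M$ be the set of items. Copies of an item are treated as separate items. Agent $i$ has weights $w_i\in\mathbb R_{\ge0}^M$. We write $w_i(X)=\sum_{x\in X}w_i(x)$, so her valuation is
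\[
v_i(X)=\max\{w_i(Y): Y\subseteq X,\ |Y|\le c_i\}.
\]
A {\em profile} is a sequence $w=(w_1,\ldots,w_n)$, and $w^{-i}$ omits agent $i$. A profile is {\em normalized} if all its weights lie in $[0,1]$. Capacities are public unless stated otherwise.

An {\em allocation} $S$ consists of disjoint bundles $S_1,\ldots,S_n$ with $|S_i|\le c_i$. Its welfare is $\sum_i v_i(S_i)$. We denote the optimal welfare by $W(w)$, and the optimal welfare without agent $i$ by $W^{-i}$.

A mechanism maps each profile to an allocation $S$ and payments $p_1,\ldots,p_n$, which may be negative. The utility of agent $i$ is $u_i=v_i(S_i)-p_i$.
\begin{itemize}
\item The mechanism is {\em truthful}, or incentive compatible (IC), if no agent can raise her utility by a false report, whatever the others report.
\item The {\em envy} of $i$ towards $j$ is $v_i(S_j)-p_j-u_i$. The mechanism is {\em envy free} (EF) if envy is never positive. Its {\em worst case envy} is the supremum of the envy over all $i,j$ and all normalized profiles.
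\item The mechanism is {\em individually rational} if utilities are never negative.
\end{itemize}
For a randomized mechanism, every value, payment and welfare is replaced by its expectation. Thus we ask only for truthfulness in expectation and envy freeness ex ante. The mechanisms that we construct are deterministic.

\medskip\noindent{\bf VCG mechanisms.}
A VCG mechanism picks an optimal allocation $S$ and charges $p_i=h_i-\sum_{k\ne i}v_k(S_k)$, where $h_i$ depends only on the reports of the other agents. It is IC, and $u_i=W(w)-h_i$. It is individually rational if $h_i\le W^{-i}$. Clarke pivot payments take $h_i=W^{-i}$.

The envy of $i$ towards $j$ in a VCG mechanism equals $h_i-h_j-v_j(S_j)+v_i(S_j)$. So, as observed in \cite{CFFKO}, the mechanism is EF exactly when
\begin{equation}\label{eq:ef}
h_i-h_j\le v_j(S_j)-v_i(S_j)
\end{equation}
for all $i\neq j$ and all profiles.

\section{VCG with inflated capacities}\label{sec:inflated}

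In this section all capacities are finite. Let $W_K^{-i}$ be the optimal welfare when agent $i$ is removed and every other agent is given capacity $K$.

\begin{theorem}\label{thm:inflated}
Suppose that $n-1$ agents have capacity $c$ and the remaining agent has a capacity between $c$ and $K=\lfloor nc/(n-1)\rfloor$. Then the VCG mechanism with
\[
h_i=\frac cK\,W_K^{-i}
\]
is envy free and individually rational.
\end{theorem}

As in \cite{CFFKO}, we turn an optimal allocation without $i$ into a good allocation without $j$. Here both allocations use inflated capacities. We account for the loss by LP duality, the tool of \cite{Leonard}.

Add enough items of weight zero to fill every bundle up to capacity in each allocation considered below. This changes no optimal welfare, and no agent's value for any bundle. Fix an optimal allocation $S$ with $|S_k|=c_k$ for all $k$. Fix two agents $i\ne j$, and let $R$ be the set of the other agents.

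Given integers $K\ge 1$ and $K_k\ge c_k$ for $k\in R$, let $G(y)$ be the optimal welfare of the following game. It has the agents $k\in R$, with weights $w_k$ and capacities $K_k$, and one more agent, with weights $y$ and capacity $K$.

\begin{lemma}\label{lem:exchange}
Let $Y\subseteq S_j$ satisfy $|Y|\le K$ and
\begin{equation}\label{eq:budget}
K+\sum_{k\in R}(K_k-c_k)\le c_i+|Y|.
\end{equation}
Then
\[
\frac{|Y|}{K}\bigl(G(w_j)-G(w_i)\bigr)\le w_j(S_j)-w_i(Y).
\]
\end{lemma}

\begin{proof}
The allocation $S$ is optimal for the bipartite matching LP with degree bounds $c_k$ on agents and $1$ on items, since this LP is integral. Let $S_0$ be the set of unallocated items. By duality and complementary slackness there are numbers $\theta_k\ge0$ and prices $q(x)\ge0$, with $q=0$ on $S_0$, such that
\[
r_k(x):=w_k(x)-\theta_k-q(x)\le0,\qquad\text{with equality for }x\in S_k.
\]
Put $r_0=-q$. This function is also nonpositive, and it vanishes on $S_0$.

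Consider a partition of $M$ into a set $X$ of size $K$, sets $T_k$ of size $K_k$ for $k\in R$, and a remainder $T_0$. If $X$ goes to an agent with weights $w_s$, where $s\in\{i,j\}$, the welfare is
\begin{equation}\label{eq:account}
q(M)+\sum_{k\in R}K_k\theta_k+K\theta_s+r_s(X)+\sum_{k\in R\cup\{0\}}r_k(T_k).
\end{equation}
Start from a partition that attains $G(w_j)$.

Let $Z=S_j\setminus Y$. Define $H_k=S_k$ for $k\in R$, and $H_0=S_0\cup Z$. These sets and $S_i\cup Y$ partition $M$. We have $|T_k|\ge|H_k|$ for $k\in R$, and by (\ref{eq:budget}) also
\[
|T_0|=|M|-K-\sum_{k\in R}K_k\ \ge\ |M|-c_i-|Y|-\sum_{k\in R}c_k=|H_0|.
\]

Suppose that $X$ contains an item $x$ of some $H_k$. Then $T_k$ misses an item of $H_k$, so it contains an item $x'\notin H_k$. Exchange $x$ and $x'$ between $X$ and $T_k$, and repeat. Each exchange increases $\sum_k|T_k\cap H_k|$, so the process ends. The final sets have the original sizes and satisfy
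\[
X'\subseteq S_i\cup Y,\qquad T'_k\subseteq T_k\cup H_k\quad(k\in R\cup\{0\}).
\]
Each $r_k$ is nonpositive and vanishes on $S_k$. Therefore
\[
r_i(X')\ge r_i(Y),\qquad r_k(T'_k)\ge r_k(T_k)\ \ (k\in R),\qquad r_0(T'_0)\ge r_0(T_0)-q(Z).
\]
Also $r_j(X)\le0$, and $q(Z)\le w_j(Z)$ because $Z\subseteq S_j$.

Apply (\ref{eq:account}) to the first partition with $s=j$ and to the final one with $s=i$. Writing $\tau=\theta_j-\theta_i$, we get
\[
G(w_j)-G(w_i)\le K\tau+D,\qquad\text{where } D=w_j(Z)-r_i(Y)\ge0.
\]
Since $|Y|\le K$, the left side in the lemma is at most $|Y|\tau+D$. On $Y$ we have $q=w_j-\theta_j$, so $r_i(Y)=w_i(Y)-w_j(Y)+|Y|\tau$. Hence $|Y|\tau+D=w_j(S_j)-w_i(Y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inflated}]
Take $K_k=K$ for all $k\in R$. Then $h_i=\frac cKG(w_j)$ and $h_j=\frac cKG(w_i)$. Let $Y$ consist of the $c$ items of $S_j$ that are heaviest under $w_i$. Since $\min\{c_i,c_j\}=c$, we have $w_i(Y)=v_i(S_j)$. Condition (\ref{eq:budget}) holds because
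\[
K+\sum_{k\in R}(K-c_k)\le(n-1)K-(n-2)c\le2c.
\]
So Lemma \ref{lem:exchange} gives (\ref{eq:ef}).

Keeping the best $c$ items of a bundle of size at most $K$ keeps at least a $c/K$ fraction of its weight. Thus $h_i\le W^{-i}$, which gives individual rationality.
\end{proof}

The lemma also bounds the envy of Clarke pivot payments. The case $c_i\ge c_j$ below is the main theorem of \cite{CFFKO}.

\begin{corollary}\label{cor:clarke}
Under Clarke pivot payments, on a normalized profile, the envy of $i$ towards $j$ is at most $\min\{c_i,(c_j-c_i)^+\}$.
\end{corollary}

\begin{proof}
Utilities and payments are nonnegative, so the envy is at most $v_i(S_j)\le c_i$. Next apply Lemma \ref{lem:exchange} with $K=c_j$, $K_k=c_k$ and $Y=S_j$. Here $G(w_j)=W^{-i}$ and $G(w_i)\le W^{-j}+(c_j-c_i)^+$. Since $w_i(S_j)\ge v_i(S_j)$, we obtain
\[
W^{-i}-W^{-j}\le v_j(S_j)-v_i(S_j)+(c_j-c_i)^+.\qedhere
\]
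\end{proof}

\section{Inadmissible capacities: IC$\cap$EF implies a loss of welfare}\label{sec:lower}

The two theorems of this section allow randomization and arbitrary transfers. They do not assume individual rationality.

\begin{theorem}\label{thm:lower}
Suppose that the capacities are not admissible, and let $c^*$ be the largest finite one. There is an $\eta>0$, depending only on the capacities, such that with $m\ge nc^*$ items no IC and EF mechanism obtains welfare at least $(1-\eta)W(w)$ on every profile.
\end{theorem}

\begin{theorem}\label{thm:envy}
Let $n\ge3$, $c_1\le\cdots\le c_{n-1}=c_n<\infty$ and $m\ge3c_n$. Put
\[
\Delta=\max_{i,j}\ \min\{c_i,\,c_j-c_i\}.
\]
Every IC mechanism that maximizes welfare has worst case envy at least $\Delta/48$. Clarke pivot payments have worst case envy at most $\Delta$.
\end{theorem}

We first reduce both statements to finding a cycle of inequalities (\ref{eq:ef}) whose right sides have a negative sum. We then construct two families of cycles. Cycle conditions for truthful and envy free payments are a known tool, see \cite{Interplay}. The contribution here lies in the two families, which together reach every inadmissible vector. Their smallest members may overlap with the counterexample of \cite{FL}.

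A mechanism induces one for any subset of the agents and items: set all other weights to zero, and ignore the other agents and items. This preserves truthfulness and all guarantees on envy and welfare. So a construction may use only some of the agents and items.

\subsection{Tours}

A {\em state} consists of one absent agent and of weights in $[0,1]$ for all other agents. A {\em step} has three parts. The absent agent $j$ enters, with weights in $[0,1]$ of our choice. We name an optimal allocation $S$ of the resulting profile. Then an agent $i\ne j$ leaves. The {\em cost} of the step is
\[
v_j(S_j)-v_i(S_j).
\]
A {\em tour} is a sequence of steps that begins and ends in states with all weights zero.

We may name any optimal allocation, although a mechanism breaks ties as it likes. The next lemma justifies this freedom.

\begin{lemma}\label{lem:tour}
Suppose that a game with $n$ agents has a tour of $L$ steps and total cost at most $-\Gamma<0$. Let $0\le\varepsilon<\Gamma/(L+n)$. Then there is a $\delta>0$ such that no IC mechanism has both envy at most $\varepsilon$ and welfare at least $W(w)-\delta$ on all normalized profiles.
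\end{lemma}

\begin{proof}
Let $\gamma>0$ be small, put $\delta=\gamma^{L+1}$, and suppose that such a mechanism exists. Below, $o(1)$ denotes a quantity that tends to zero with $\gamma$, uniformly over mechanisms.

\medskip\noindent{\bf The payments are nearly VCG.}
Define $h_i(w^{-i})=W(0,w^{-i})-u_i(0,w^{-i})$. Fix a normalized profile $w$ and an integer $N\geq1$. At the profile $(\frac tNw_i,w^{-i})$, for $t=0,\ldots,N$, let $U_t$ be the utility of $i$, let $W_t$ be the optimal welfare, and let $s_t=\mathbb E[w_i(S_i)]\in[0,m]$. Truthfulness and the welfare guarantee give, respectively,
\[
\frac{s_t}N\le U_{t+1}-U_t\le\frac{s_{t+1}}N,\qquad
\frac{s_t}N-\delta\le W_{t+1}-W_t\le\frac{s_{t+1}}N+\delta.
\]
The two increments differ by at most $(s_{t+1}-s_t)/N+\delta$. Summing over $t$ yields
\[
\bigl|u_i(w)-W(w)+h_i(w^{-i})\bigr|\le m/N+N\delta,
\]
which is $o(1)$ for $N=\lceil\delta^{-1/2}\rceil$. The bound on envy now gives, on every normalized profile,
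\begin{equation}\label{eq:near}
h_i(w^{-i})-h_j(w^{-j})\le\mathbb E\bigl[v_j(S_j)-v_i(S_j)\bigr]+\varepsilon+o(1),
\end{equation}
where $S$ is the allocation chosen by the mechanism.

\medskip\noindent{\bf Forcing the named bundles.}
Multiply all weights in the tour by $1-\gamma$. The named allocations stay optimal. Put $\gamma_t=\gamma^{L+1-t}$. Let $j$ be the agent who enters in step $t$, and let $B$ be her bundle in the named allocation. Raise her weights by $\gamma_t$ on $B$, and lower her positive weights outside $B$ by $\gamma_t$. She keeps these weights until she next leaves. For small $\gamma$ all profiles remain normalized.

Call an allocation {\em bad} for step $t$ if the bundle of $j$ misses an item of $B$, or contains an item outside $B$ for which she has positive weight. The other agents were perturbed earlier, if at all, and so by at most $\gamma\gamma_t$ per item. Hence a bad allocation falls short of the named one by at least $\gamma_t(1-2m\gamma)$ in welfare. As $\delta\le\gamma\gamma_t$, the mechanism picks a bad allocation with probability $o(1)$.

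In every other allocation, $j$ receives $B$ and possibly some items of no value to her. These items cannot lower the value of her bundle to the agent who leaves. So the expectation in (\ref{eq:near}) is at most the original cost of step $t$ plus $o(1)$.

\medskip\noindent{\bf Closing the cycle.}
After step $L$, let the agents enter in turn with weights exactly zero. In at most $n$ further steps we return to the initial state. In these steps the expectation in (\ref{eq:near}) is at most $0$.

Now sum (\ref{eq:near}) over all steps. The left sides cancel, so $0\le-\Gamma+(L+n)\varepsilon+o(1)$. This is false for small $\gamma$.
\end{proof}

We use two facts about costs throughout. A step costs at most the value of the entering agent for her bundle. It costs $0$ if the entering and leaving agents have the same weights on that bundle and it fits the capacity of the leaving agent.

\subsection{One large agent}

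Consider the capacities $(1,1,2)$ and three items. We will see that the common weights of the two small agents can be raised by $\frac12$ on any two items at a cost of $\frac12$. Doing so for all three pairs raises every weight to $1$ and costs $\frac32$. Returning to zero then costs $-2$. The general case follows the same plan.

\begin{lemma}\label{lem:tourA}
Let $n\ge3$, $c_1=\cdots=c_{n-1}=c<\infty$ and $\frac n{n-1}c<c_n\le\infty$. With $nc$ items there is a tour of negative cost.
\end{lemma}

\begin{proof}
Put $K=\min\{c_n,2c\}$. Since $n\ge3$, we have $K>nc/(n-1)$. Let $X(y)$ be the state in which agent $n$ is absent and all others have the weight vector $y$. For a set $A$ of $K$ items let $y'=y+\frac1K\mathbf 1_A$. The following steps lead from $X(y)$ to $X(y')$.
\begin{enumerate}
\item Agent $n$ enters with $y$ and agent $1$ leaves. Every agent gets $c$ items. The cost is $0$.
\item Agent $1$ enters with $y'$ and agent $n$ leaves. Every agent gets $c$ items, and those of agent $1$ lie in $A$. The cost is $c/K$.
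\item Agent $n$ enters with $y'$ and agent $1$ leaves. Every agent gets $c$ items, and the bundles of $1$ and $n$ cover $A$. This uses $K\le2c$. The cost is $0$.
\item For $k=1,\ldots,n-2$, agent $k$ enters with $y'$ and agent $k+1$ leaves. Agent $n$ gets $A$, which uses $K\le c_n$. The others share the remaining $nc-K\le(n-1)c$ items. Each cost is $0$, since $y=y'$ outside $A$.
\item Agent $n-1$ enters with $y'$ and agent $n$ leaves. Every agent gets $c$ items. The cost is $0$.
\end{enumerate}
The allocation in step 2 has welfare $y(M)+c/K$, which is optimal. In all other steps each item goes to an agent with the highest weight for it, so those allocations are optimal too.

Place the items on a circle. Starting from $X(0)$, carry out these steps once for each of the $nc$ arcs $A$ of $K$ consecutive items. Each item lies in $K$ arcs, so we reach $X(\mathbf 1)$ at a cost of $nc^2/K$.

Finally, agents $n,1,\ldots,n-2$ enter in turn with zero weights, while agents $1,2,\ldots,n-1$ leave in turn. In each of these steps every agent gets $c$ items. This is optimal, and the cost is $-c$. The total cost of the tour is
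\[
\frac{nc^2}{K}-(n-1)c<0.\qedhere
\]
\end{proof}

\subsection{One small agent and two larger agents}

\begin{lemma}\label{lem:tourB}
Let agents $1,2,3$ have capacities $a<b\le C$, where $b$ is finite and $C$ may be infinite. With $m=\max\{2b,\,b+2a\}$ items there is a tour of $L$ steps and cost at most $-\Gamma$, where
\[
\frac{\Gamma}{L+3}\ge\frac{\min\{a,\,b-a\}}{48}.
\]
\end{lemma}

\begin{proof}
Number the items and write $[k]=\{1,\ldots,k\}$. In the profile $(k_1,k_2,k_3)$, agent $i$ has weight $1$ on $[k_i]$ and $0$ elsewhere. Let $X_k$ be the state in which agent $1$ is absent, $k_2=k$ and $k_3=0$. We move from $X_k$ to $X_\ell$ by rounds of three types:
\begin{itemize}
\item type I, when $k\le b$ and $k<\ell\le k+2a$;
\item type II, when $k=\max\{b,2a\}$ and $\ell=b+2a$;
\item type III, when $b+2a\le k<\ell\le\min\{k+a,2b\}$.
\end{itemize}
The table lists their steps, followed by two final steps from $X_m$. The word ``any'' stands for an arbitrary optimal allocation.

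\begin{center}\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c|p{7.1cm}|c}
Round & Profile & In & Out & Named allocation & Cost at most\\ \hline
I & $(\ell,k,0)$ & 1 & 3 & $S_2=[k]$; agent 1 gets $\min\{a,\ell-k\}$ other items of $[\ell]$ & $\min\{a,\ell-k\}$\\
 & $(\ell,k,\ell)$ & 3 & 1 & $S_2=[k]$; agents 1 and 3 split $[\ell]\setminus[k]$, at most $a$ items each & $0$\\
 & $(0,k,\ell)$ & 1 & 2 & any & $0$\\
 & $(0,\ell,\ell)$ & 2 & 3 & any & $0$\\
 & $(0,\ell,0)$ & 3 & 1 & any & $0$\\ \hline
II & $(\ell,k,0)$ & 1 & 3 & any & $a$\\
 & $(\ell,k,\ell)$ & 3 & 1 & $S_2=[b]$; agents 1 and 3 split $[\ell]\setminus[b]$ equally & $0$\\
 & $(\ell,k,\ell)$ & 1 & 2 & $S_1=[k]\setminus[b]$, $S_2=[b]$, $S_3=[\ell]\setminus[k]$ & $0$\\
 & $(\ell,\ell,\ell)$ & 2 & 3 & any & $0$\\
 & $(\ell,\ell,0)$ & 3 & 1 & agents $1,2,3$ get $a,b,a$ items of $[\ell]$ & $-a$\\ \hline
III & $(\ell,k,0)$ & 1 & 3 & any & $a$\\
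 & $(\ell,k,\ell)$ & 3 & 2 & $S_1=[\ell]\setminus[k]$, $S_2=[b]$, $S_3=[k]\setminus[b]$ & $0$\\
 & $(\ell,\ell,\ell)$ & 2 & 3 & any & $0$\\
 & $(\ell,\ell,0)$ & 3 & 1 & agents $1,2,3$ get $a,b,a$ items of $[\ell]$ & $-a$\\ \hline
Final & $(0,m,0)$ & 1 & 3 & any & $0$\\
 & $(0,m,0)$ & 3 & 2 & agents 2 and 3 get $b$ items each & $-b$
\end{tabular}
\end{center}

The named allocations respect the capacities. In the third step of type II, $|S_1|=(2a-b)^+\le a$ and $|S_3|=\min\{b,2a\}\le C$. In the second step of type III, $|S_1|\le a$ and $|S_3|\le b$. The other cases are immediate.

Each explicit allocation is optimal for one of two reasons. Either every wanted item goes to an agent who wants it, or every agent gets the largest value she could get alone. The costs follow from the two facts stated after Lemma \ref{lem:tour}, except in the rows with a negative entry. There agent $3$ has value $0$, and she receives $a$ or $b$ items that the leaving agent values in full.

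Let $k_0=\max\{b,2a\}$. Go from $X_0$ to $X_{k_0}$ by rounds of type I, advancing by $2a$ in each round except possibly the last. Continue to $X_{b+2a}$ by the round of type II. If $b>2a$, continue to $X_{2b}$ by rounds of type III, each advancing as far as allowed. We are now at $X_m$, and the final steps complete the tour. Rounds of types II and III cost at most $0$.

If $b\le2a$, there is one round of type I and none of type III. So $L=12$, and we may take $\Gamma=b-a$.

If $b>2a$, write $b=2ad+e$ with $0\le e<2a$. The rounds of type I cost at most $ad+\min\{a,e\}\le(b+a)/2$, so we may take $\Gamma=(b-a)/2$. With $\beta=b/a>2$,
\[
L+3=5\lceil\beta/2\rceil+5+4\lceil\beta-2\rceil+2+3\le\tfrac{13}2\beta+11.
\]
Hence $\Gamma/(L+3)\ge a(\beta-1)/(13\beta+22)\ge a/48$.
\end{proof}

This tour has binary weights, but Lemma \ref{lem:tour} perturbs them. So it is consistent with the mechanisms of \cite{FL,Goko} for binary weights.

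\begin{proof}[Proof of Theorem \ref{thm:lower}]
Sort the capacities in increasing order. As they are not admissible, $n\ge3$ and $c_2<\infty$.

If $c_1<c_k<\infty$ for some $k\le n-1$, apply Lemma \ref{lem:tourB} to agents $1,k,n$. Otherwise all finite capacities among $c_1,\ldots,c_{n-1}$ are equal to some $c$. If $c_n=\infty$, apply Lemma \ref{lem:tourA} to the three agents $1,2,n$. If $c_n<\infty$, then $c_1=\cdots=c_{n-1}=c$ and $c_n>nc/(n-1)$, so Lemma \ref{lem:tourA} applies to all $n$ agents.

In each case we have a tour of negative cost on at most $nc^*$ items. Lemma \ref{lem:tour} with $\varepsilon=0$ gives a $\delta>0$. Normalized profiles on these items have $W(w)\le nc^*$, so $\eta=\delta/(nc^*)$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:envy}]
The upper bound is Corollary \ref{cor:clarke}. For the lower bound assume $\Delta>0$, and let $i,j$ attain it. The largest capacity is shared, so some third agent has capacity at least $c_j$. Apply Lemmas \ref{lem:tourB} and \ref{lem:tour} to these three agents.
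\end{proof}

\section{2 agents, or one finite capacity}\label{sec:two}

In the two remaining admissible cases we use
\begin{equation}\label{eq:double}
h_i=\tfrac12\cdot(\text{optimal welfare with two copies of every agent other than }i).
\end{equation}
Keeping the better copy of each agent shows that $h_i\le W^{-i}$, so this VCG mechanism is individually rational. For two agents, $h_i$ is an equal share of the welfare when both have the valuation of the other agent. Such shares are the identical preferences benchmark of Moulin \cite{Moulin}.

We state the result for two agents for {\em gross substitutes} valuations, taken to be monotone and zero on the empty set. Capacitated valuations are a standard example. We need only the following property \cite{KC,GS}. Every optimal allocation $S$ for such valuations has item prices $q\ge0$, equal to zero on unallocated items, with
\[
v_k(S_k)-q(S_k)\ge v_k(X)-q(X)\qquad\text{for all agents $k$ and all }X\subseteq M.
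\]

\begin{theorem}\label{thm:two}
For two agents with gross substitutes valuations and any number of items, the VCG mechanism given by (\ref{eq:double}) is envy free.
\end{theorem}

\begin{proof}
Let $\{i,j\}=\{1,2\}$, and let $q$ be the prices for the chosen allocation $S$. At these prices neither copy of $j$ can have utility above $v_j(S_j)-q(S_j)$. Since $q(M)=q(S_i)+q(S_j)$,
\[
2h_i\le2\bigl(v_j(S_j)-q(S_j)\bigr)+q(M)=2v_j(S_j)+q(S_i)-q(S_j).
\]
The two copies of $i$ may take $S_i$ and $S_j$, and $i$ weakly prefers $S_i$ at the prices $q$. So
\[
2h_j\ge v_i(S_i)+v_i(S_j)\ge2v_i(S_j)+q(S_i)-q(S_j).
\]
Subtracting gives (\ref{eq:ef}).
\end{proof}

\begin{theorem}\label{thm:one}
If $n\ge3$ and at most one capacity is finite, the VCG mechanism given by (\ref{eq:double}) is envy free.
\end{theorem}

\begin{proof}
Let every agent except possibly agent $1$ have infinite capacity. Fix $i\ne j$, and let $R$ be the set of the other agents.

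Suppose first that $1\in\{i,j\}$. Put $z(x)=\max_{k\in R}w_k(x)$. For $k\in\{i,j\}$, let $\hat v_k$ have weights $(w_k-z)^+$ and capacity $c_k$. The agents of $R$ can absorb any set of items. So a game with $R$ and some copies of $i$ and $j$ has optimal welfare $z(M)$ plus that of the copies alone under $\hat v$. In particular $(S_i,S_j)$ is optimal for $(\hat v_i,\hat v_j)$. The term $z(M)/2$ cancels in $h_i-h_j$, and Theorem \ref{thm:two} gives
\[
h_i-h_j\le\hat v_j(S_j)-\hat v_i(S_j).
\]
Optimality of $S$ implies $w_j\ge z$ on $S_j$, so $\hat v_j(S_j)=v_j(S_j)-z(S_j)$. Also $\hat v_i(S_j)\ge v_i(S_j)-z(S_j)$. This proves (\ref{eq:ef}).

Suppose next that $1\in R$. Agent $i$ has no capacity limit, so optimality implies $w_j\ge w_i$ on $S_j$. Thus $v_j(S_j)-v_i(S_j)\ge0$. Replace every infinite capacity by one integer $N$ that is at least $m$ and at least any finite capacity. Fill the bundles with items of weight zero, as in Section \ref{sec:inflated}. Apply Lemma \ref{lem:exchange} with $K=N$, $Y=S_j$, $K_1=2c_1$, and $K_k=N$ for the rest of $R$. Condition (\ref{eq:budget}) reads $N+c_1\le2N$, which holds. We get $2(h_i-h_j)\le v_j(S_j)-v_i(S_j)$. The right side is nonnegative, so (\ref{eq:ef}) follows.
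\end{proof}

Theorems \ref{thm:inflated}, \ref{thm:lower}, \ref{thm:two} and \ref{thm:one} together prove Theorem \ref{thm:main}.

\section{Private capacities}\label{sec:private}

Now each agent $i$ also reports her capacity, which belongs to a known nonempty set $\mathcal C_i\subseteq\{1,2,\ldots\}\cup\{\infty\}$. An agent who overstates her capacity values what she receives by her true $v_i$.

\begin{theorem}\label{thm:private}
With private capacities and positive transfers, an IC and EF mechanism that maximizes welfare exists for every number of items if and only if every vector in $\mathcal C_1\times\cdots\times\mathcal C_n$ is admissible. When it exists, it can be taken individually rational.
\end{theorem}

\begin{proof}
Fixing the reported capacities gives a mechanism for public capacities. So necessity follows from Theorem \ref{thm:lower}.

For sufficiency, the case $n=2$ is Theorem \ref{thm:two}. Let $n\ge3$. A vector of type (a) has no infinite entry, and a vector of type (c) has at least two. Changing one coordinate therefore cannot change the type, and all vectors in the product have the same type.

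For type (c), use (\ref{eq:double}) with the reported capacities. For type (a), use Theorem \ref{thm:inflated}. Its parameter $c$ equals the smallest capacity reported by the agents other than $i$, since there are at least two of them and at most one exceeds $c$. In both cases $h_i$ depends only on the reports of the others. So the mechanism is VCG, and it is envy free and individually rational on every profile.
\end{proof}

In particular, suppose that all agents have the same set of at least two possible capacities. Then a mechanism exists for every number of items exactly when $n=2$.

\section{Conclusion and open problems}

We have determined the capacities for which truthfulness, envy freeness and optimal welfare are compatible for every number of items. The following questions remain.
\begin{enumerate}
\item For a given inadmissible vector, what is the smallest number of items at which the three properties conflict?
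\item The margin $\eta$ in Theorem \ref{thm:lower} is very small, and we have not tried to optimize it. How much welfare must be lost when capacities are public and positive transfers are allowed?
\item What is the least worst case envy when a single agent has the largest capacity? By Theorem \ref{thm:inflated} it can be zero even though Clarke pivot payments cause envy.
\item Does some class of valuations strictly larger than gross substitutes admit a truthful, envy free and welfare maximizing mechanism for two agents?
\end{enumerate}

\begin{thebibliography}{9}

\bibitem{CFFKO}
E.~Cohen, M.~Feldman, A.~Fiat, H.~Kaplan, and S.~Olonetsky.
Truth and envy in capacitated allocation games. arXiv:1003.5326, 2010.

\bibitem{Interplay}
E.~Cohen, M.~Feldman, A.~Fiat, H.~Kaplan, and S.~Olonetsky.
On the interplay between incentive compatibility and envy freeness. arXiv:1003.5328, 2010.

\bibitem{FL}
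M.~Feldman and J.~Lai.
Mechanisms and impossibilities for truthful, envy-free allocations.
In {\em Symposium on Algorithmic Game Theory (SAGT)}, 2012.

\bibitem{Goko}
H.~Goko, A.~Igarashi, Y.~Kawase, K.~Makino, H.~Sumita, A.~Tamura, Y.~Yokoi, and M.~Yokoo.
Fair and truthful mechanism with limited subsidy. arXiv:2105.01801, 2021.

\bibitem{GS}
F.~Gul and E.~Stacchetti.
Walrasian equilibrium with gross substitutes.
{\em Journal of Economic Theory}, 87:95--124, 1999.

\bibitem{KC}
A.~S. Kelso and V.~P. Crawford.
Job matching, coalition formation, and gross substitutes.
{\em Econometrica}, 50:1483--1504, 1982.

\bibitem{Leonard}
H.~B. Leonard.
Elicitation of honest preferences for the assignment of individuals to positions.
{\em Journal of Political Economy}, 91:461--479, 1983.

\bibitem{Moulin}
H.~Moulin.
Uniform externalities: two axioms for fair allocation.
{\em Journal of Public Economics}, 43:305--326, 1990.

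\bibitem{Papai}
S.~P\'apai.
Groves sealed bid auctions of heterogeneous objects with fair prices.
{\em Social Choice and Welfare}, 20:371--385, 2003.

\end{thebibliography}

\end{document}
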